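# Hamming codes at high density: liquid entropy, parity breaking, and a glass transition under strong dilution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We treat binary codes of length $n$ and minimum distance $d$, with $d/n\to\delta\in(0,1/2)$, as hard spheres on the hypercube. Parisi and Zamponi proposed that, in the absence of crystals, the vanishing of the liquid entropy signals a glass transition. We prove a thermodynamic form of this proposal in sparse random subsets of the hypercube. Keep each word independently, so that an exclusion ball retains $D$ words on average, where $D\to\infty$ and $\ln D$ is at most an explicit multiple of $n$. The largest code in the subset is then $(2+o(1))\ln D$ times the Gilbert–Varshamov size for odd $d$, and $(1/\delta+o(1))\ln D$ times that size for even $d$. This is where the entropy vanishes, and the compressibility jumps there. Without dilution, we find the entropy per codeword up to $o(1)$, for sizes up to an explicit multiple of $n$ times the Gilbert–Varshamov size. For even $d$, typical codes break the parity symmetry in a continuous transition, at $1/(1-2\delta)$ times that size. A crystal at $\delta=1/6$ shows that some restriction on $D$ is necessary.

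---

A code of length $n$ and minimum distance $d$ is a subset of $\{0,1\}^n$ whose points differ pairwise in at least $d$ places. Each codeword excludes $V=\sum_{i<d}\binom ni$ points, so we measure the size $N$ of a code by its reduced density
$$t=NV/2^n .$$
The Gilbert–Varshamov bound says that $t=1$ can be reached. Throughout, $n\to\infty$, $d/n\to\delta\in(0,1/2)$, and the parity of $d$ is fixed.

Parisi and Zamponi [1] studied this system with the methods of liquid theory. They obtained the entropy per codeword
$$\ln(2^n/N)+1-t/2, \tag{1}$$
which turns negative at $t\simeq2\ln V$, and they made two proposals. The first is that the liquid ends in a glass, and that without a crystal no codes exist beyond the zero of (1). The second is that for even $d$ a first order transition puts the codewords on one parity class.

Crystals make the first proposal hard to test, since even the exponential order of the largest code is unknown. We remove them by dilution: each point is kept independently with probability $D/V$. In coding terms, we ask how many words of a random code survive the best possible expurgation. On average dilution adds $\ln(D/V)$ to (1), which moves its zero to $t\simeq2\ln D$.

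Our main result is that this zero is attained and not exceeded, provided $D\to\infty$ and $\ln D$ is below an explicit multiple of $n$. For even $d$, formula (1) must first be corrected. We find the correction in the undiluted system, for $t$ up to an explicit multiple of $n$. The parity transition exists, but it is continuous.

Section I fixes notation and Section II reviews earlier work. Section III states and proves the results, and Section IV lists what remains open. One counting lemma is proved in the Appendix.

## I. Codes as a gas of hard spheres

### A. Definitions

Put $M=2^n$ and $p=V/M$, so that $t=Np$. Let $B(x)$ be the set of points at distance less than $d$ from $x$. Let $K(x,y)$ be the indicator of $y\in B(x)$, and write
$$[f,g]=\sum_{x,y}K(x,y)f(x)g(y).$$
Set $\alpha=1-2\delta$ and $v(x)=-x\ln x-(1-x)\ln(1-x)$. As in [1], let
$$\varphi_S=\tfrac12\Big[v\big(\tfrac12-\sqrt{\delta(1-\delta)}\big)+v(\delta)-\ln2\Big].$$
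Then $0<\varphi_S<v(\delta)/2$. Positivity follows from $v(x)>4x(1-x)\ln2$ on $(0,1/2)$.

For odd $d$ put $\kappa=1$. For even $d$ put $\kappa=2V_e/V$, where $V_e$ counts the even-weight points of $B(0)$; then $\kappa\to2\delta$. For even $d$, deleting the last bit identifies codes of even-weight words with codes of length $n-1$ and distance $d-1$. The exclusion volume of the latter problem is $V_e$, and its value of $p$ is $\kappa p$.

Let $Z_N(\Omega)$ count the codes of size $N$ inside a set $\Omega$. Write $Z_N$ when $\Omega$ is the whole cube, and put $\mathcal Z_\Omega[z]=\sum_Nz^NZ_N(\Omega)$.

A code with $N_0$ even and $N_1$ odd words has *type* $\mathbf N=(N_0,N_1)$ and *magnetization* $m=(N_0-N_1)/N$. Let $W(\mathbf N)$ count the ordered codes of this type, and set
$$G(\mathbf N)=\ln W(\mathbf N)-N\ln M+\kappa p\binom N2 .$$

We use the Curie–Weiss functions
$$\phi(m)=\tfrac{1+m}2\ln(1+m)+\tfrac{1-m}2\ln(1-m),\qquad \Gamma(\beta)=\min_{|m|\le1}\Big[\phi(m)+\tfrac\beta2(1-m^2)\Big].$$
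The minimizers are $\pm m_*(\beta)$, where $m_*$ is the largest root of $m=\tanh\beta m$. This root is continuous in $\beta$ and vanishes exactly for $\beta\le1$. As $\beta\to\infty$, $m_*\to1$ and $\Gamma\uparrow\ln2$.

The letters $H$ and $I$ denote Shannon entropy and mutual information, in natural units.

### B. The Fourier transform of the ball

The characters $\chi_q(x)=(-1)^{q\cdot x}$ diagonalize $K$. The eigenvalue $\widehat K(a)$ depends only on the weight $a$ of $q$.

**Lemma 1.** There are $\lambda=Ve^{-n\varphi_S+o(n)}$ and $r_n\to0$ with the following properties.

1. For odd $d$, all eigenvalues of $K$ are at least $-\lambda$.
2. Every probability vector $\nu$ satisfies $[\nu,\nu]\ge\kappa p-\lambda\|\nu\|_\infty$.
3. For even $d$ and all $a$, $\ |\widehat K(a)/V-\alpha^a+\alpha^{n-a+1}|\le r_n$.
4. For each $\xi>0$ there is $c>0$ such that, for large $n$, $|B(x)\cap B(y)|\le e^{-cn}V$ whenever $x,y$ are at distance at least $\xi n$.

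*Proof.* Put $l=n-1$ and $r=d-1$. For $a\ge1$ we have $\widehat K(a)=k(a-1)$, where $k$ is the Krawtchouk polynomial of degree $r$ and length $l$.

(1) In the variable $l-2x$, the zeros of $k(x)$ are the eigenvalues of a tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{i(l-i+1)}$, $1\le i<r$. They therefore satisfy $|l-2x|\le2\sqrt{r(l-r+1)}$. For even $r$ the polynomial is positive outside this interval. Inside it, the identity $\sum_x\binom lxk(x)^2=2^l\binom lr$ gives $|k(x)|\le Ve^{-n\varphi_S+o(n)}$ at the integers.

(2) For odd $d$, split off the constant part of $\nu$ and use (1). For even $d$, delete the last bit. This at most doubles $\|\nu\|_\infty$. Points within distance $d-2$ afterwards were within distance $d-1$ before, so the odd case for $(n-1,d-1)$ applies.

(3) We have $\binom lr/V\to\alpha$. The ratio $k(x)/\binom lr$ is the mean of $(-1)^{u_1+\dots+u_x}$ over words $u$ of length $l$ and weight $r$. It tends to $\alpha^x$ for fixed $x$, and it changes sign under $x\mapsto l-x$.

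For fixed $j$ and $j\le x\le l/2$, pair $j$ of the first $x$ coordinates with $j$ of the others. Exchanging the bits in the first unequal pair reverses the sign. So the ratio is bounded in modulus by the probability that no pair is unequal, which tends to $(1-2\delta(1-\delta))^j$. Since $j$ is arbitrary, the convergence is uniform.

(4) Take $x=0$ and a small $\xi'>0$. Except with exponentially small probability, a uniform $u\in B(0)$ has weight at least $(\delta-\xi')n$ and has at most $\delta|y|+\xi'n$ ones on the support of $y$. Its distance from $y$ is then at least $(\delta+\alpha\xi-3\xi')n>d$. ∎

## II. Known results

Jiang and Vardy [2] constructed codes with $t$ of order $n$. Campos, Jenssen, Michelen and Sahasrabudhe [3, Theorem 1.3] proved the following sharp statement. A graph on $L$ vertices, with degrees at most $\Delta\to\infty$ and codegrees at most $2^{-7}\Delta(\ln\Delta)^{-7}$, has an independent set of size
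$$(1-o(1))\,L\ln\Delta/\Delta . \tag{2}$$
For spheres this is half of the predicted glass density, and the missing factor of two is discussed in [3]. In the diluted cube, (2) corresponds to $\kappa t=\ln D$.

Frieze [4] obtained the factor two for sparse random graphs with independent edges. Replica theory gives high-dimensional spheres the same free energy as those graphs [5]. In the diluted cube, however, the edges are determined by the positions, and the dimension is only logarithmic in the number of vertices.

The virial series gives the entropy of codes when $t$ is a small constant [6]. Entropy lower bounds for Euclidean spheres at higher density appear in [7]. Alon and Rödl [8] used eigenvalues to bound the number of independent sets from above. More recently, conditions on the least eigenvalue were shown to give rapid mixing for the hard-core model [9]. Spectral methods also give uniqueness and analyticity for Euclidean spheres up to a reduced density proportional to the dimension [10]. Our odd-$d$ entropy formula lies in the corresponding regime. For even $d$ the least eigenvalue is about $-\alpha V$, so the criterion of [9] applies only at bounded density.

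Ramezanpour and Zecchina [11] found a parity-breaking solution of the nonrigorous cavity equations. Its bifurcation point agrees with Theorem 1 below. Rigorous results on parity breaking are known for $d=2$; see [12].

## III. The phases at high density

**Theorem 1 (entropy and parity).** Fix $\varepsilon>0$. Suppose that $t\ge\varepsilon$ and $\kappa t\le(\varphi_S-\varepsilon)n$, and put $\beta=(1-\kappa)t$. Then
$$\frac1N\ln Z_N=\ln\frac MN+1-\frac{\kappa t}2-\Gamma(\beta)+o(1). \tag{3}$$
If $d$ is even, then for every $\eta>0$ there is $c>0$ such that, for large $n$, all but a fraction $e^{-cN}$ of these codes satisfy $\big||m|-m_*(\beta)\big|\le\eta$.

Within this range, (1) is therefore exact for odd $d$. For even $d$ it is exact only up to $t=1/(1-2\delta)$, where $|m|$ starts to grow continuously from zero.

**Theorem 2 (glass transition).** Let $\Omega$ contain each point independently with probability $\pi=D/V$. Suppose that $D\to\infty$ and $\ln D\le(\varphi_S/2-\varepsilon)n$ for a fixed $\varepsilon>0$. The following hold in probability.

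(a) The largest code in $\Omega$ has size
$$(2+o(1))\,\frac{2^n}{\kappa V}\,\ln D .$$

(b) If $\kappa t/\ln D\to x\in(0,2)$, then $\dfrac{\ln Z_N(\Omega)}{N\ln D}\to1-\dfrac x2$.

(c) For fixed $\zeta>0$,
$$\frac{\kappa p}{(\ln D)^2}\ln\mathcal Z_\Omega[D^{\zeta-1}]\to\begin{cases}\zeta^2/2,&\zeta\le2,\\ 2\zeta-2,&\zeta\ge2.\end{cases}$$

At $\zeta=2$ the limiting entropy reaches zero, the density stops growing, and the compressibility drops discontinuously. This is the behavior anticipated in [1], and it is what we mean by a glass transition.

The proofs reveal the codewords one at a time. Suppose two distinct codewords have conditional laws $\nu$ and $\nu'$. Independent samples from these laws conflict with probability $[\nu,\nu']$, while the true codewords never conflict. Their conditional mutual information therefore satisfies
$$I\ \ge\ -\ln(1-[\nu,\nu'])\ \ge\ [\nu,\nu']. \tag{4}$$
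Kozma and Samotij [13] use conditioning in a similar way for lower tails.

Summing (4) bounds the entropy from above, and a greedy count matches the bound. The main new step, Lemma 5, deduces that every part of a random code, however selected, has essentially at least the entropy per word of the whole. This lets us find codes in $\Omega$ up to the first moment bound.

### A. A lower bound on the entropy

Let the classes $Q_a$ be either the whole cube or its two parity classes. For $x\in Q_a$ put $p_{ab}=|B(x)\cap Q_b|/|Q_b|$.

**Lemma 2.** Let $N\to\infty$, and prescribe classes $c_1,\dots,c_N$ with $\sum_jp_{ac_j}\le\varphi_Sn$ for each $a$. The number of ordered codes with $x_j\in Q_{c_j}$ for all $j$ is at least
$$\prod_j|Q_{c_j}|\cdot\exp\Big(-\sum_{i<j}p_{c_ic_j}-o(N)\Big).$$

The proof is in the Appendix. With one class, it gives the lower bound in (3) for odd $d$.

For even $d$ we have $p_{00}=p_{11}=\kappa p$ and $p_{01}=(2-\kappa)p$. At bounded $t$, summing over the orders of the classes gives
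$$G(\mathbf N)\ge-N\big[\phi(m)+\tfrac\beta2(1-m^2)+o(1)\big].$$
For $t\to\infty$, the one-class lemma for $(n-1,d-1)$ gives $G(N,0)\ge-N(\ln2+o(1))$. This proves the lower bound in (3) in all cases.

### B. An upper bound on the entropy

In Sections B–D we assume $\kappa t\le(\varphi_S-\varepsilon)n$. Enlarge $r_n$ so that $r_n\ge\alpha^{\sqrt n}$. Fix $w=w_n\to\infty$ with $w\le\sqrt n$ and $e^wr_n\to0$, and put $\Lambda=e^{w+\kappa t}/M$. Then
$$e^wN\lambda\Lambda=t\,(\lambda/V)\,e^{2w+\kappa t}\to0. \tag{5}$$

Call $\mathbf N$ *regular* if $G(\mathbf N')+wN'\le G(\mathbf N)+wN$ for every $\mathbf N'\le\mathbf N$, compared componentwise. A regular type satisfies $W(\mathbf N')\le W(\mathbf N)\Lambda^{N-N'}$. Hence erasing $k$ specified entries from the ordered codes of that type leaves at most
$$(k+1)\,W(\mathbf N)\,\Lambda^k \tag{6}$$
different tuples.

Let $X=(X_1,\dots,X_N)$ be a uniform ordered code of a regular type. It is exchangeable. For $j<N$, let $\nu_j$ be the law of $X_N$ given $X_{\le j}$.

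Given $X_{\le j}$, the number of completions with a specified last entry is at most the number of possible tuples $X_{\le N-1}$ extending $X_{\le j}$. Averaging over $X_{\le j}$ and using (6) gives
$$\mathbb E\|\nu_j\|_\infty\le2\Lambda. \tag{7}$$

Put $\Delta_j=\ln M-H(X_{j+1}\mid X_{\le j})\ge0$ and $e_j=\Delta_j-\kappa pj$. Exchangeability and (4) give
$$\Delta_{j+1}-\Delta_j=I(X_{j+1};X_{j+2}\mid X_{\le j})\ge\mathbb E[\nu_j,\nu_j]. \tag{8}$$
By Lemma 1(2) and (7), the right side is at least $\kappa p-2\lambda\Lambda$. The chain rule and (5) now yield, uniformly,
$$G(\mathbf N)=-\sum_{j<N}e_j,\qquad e_0\ge0,\qquad e_j\ge e_i-o(1)\quad(i\le j). \tag{9}$$

**Lemma 3.** Every type has $G(\mathbf N)\le o(N)$. If $G(\mathbf N)\ge-N$, there is a regular $\mathbf N'\le\mathbf N$ with $N-N'=o(N)$ and $G(\mathbf N')\ge G(\mathbf N)$.

*Proof.* Choose $\mathbf N'\le\mathbf N$ to maximize $G(\mathbf N')+wN'$. It is regular, so (9) gives $G(\mathbf N')\le o(N)$. Both claims follow from $G(\mathbf N)\le G(\mathbf N')-w(N-N')$. ∎

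There are only $N+1$ types of size $N$, so Theorem 1 follows for odd $d$.

### C. The parity transition

Let $d$ be even. We first treat bounded density.

**Lemma 4.** Consider types with $t\to t_0\in(0,\infty)$, magnetization tending to $m$, and
$$-G/N\to\Gamma(\alpha t_0)+\gamma<1 .$$
Then $\gamma\ge0$, and $\gamma=0$ forces $|m|=m_*(\alpha t_0)$. Moreover
$$\alpha(1-m^2)\le2/t_0+\varpi(\gamma), \tag{10}$$
where the function $\varpi$ depends only on $\delta$ and tends to zero with $\gamma$.

*Proof.* We may assume the types are regular. Lemma 3, followed by passage to a subsequence, preserves $t_0$ and $m$ and can only lower $\gamma$, and we take $\varpi$ nondecreasing.

Write $\langle\cdot\rangle$ for the average over the cube, and put $\mathcal E(f)=\langle f\,Kf\rangle/V$. Let $f_j=M\nu_j$, so that $[\nu_j,\nu_j]=p\,\mathcal E(f_j)$. By (7), $\mathbb E\langle f_j^2\rangle=O(e^w)$. Let $j_0=\lceil\sqrt N\rceil$ and $f=f_{j_0}$.

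*Step 1: reduction to one profile.* Let $j_0\le j\le N-j_0$. Since $f_j$ is a martingale,
$$\mathbb E\mathcal E(f_j)=\mathbb E\mathcal E(f)+\mathbb E\mathcal E(f_j-f).$$
We claim that the last term is at least $-o(1)$. By Lemma 1(3), the modes of weight at most $n-\sqrt n$ contribute at least $-O(r_ne^w)$. Only $e^{o(n)}$ other modes remain.

For any mode, $\langle f_j\chi_q\rangle$ is the conditional expectation, given $X_{\le j}$, of the average of $\chi_q$ over the last $j_0$ words. By exchangeability, that average is within $2/\sqrt{j_0}$ in $L^2$ of the average over the first $j_0$ words. Also $\langle f\chi_q\rangle$ is the best $L^2$ approximation to $\langle f_j\chi_q\rangle$ by a function of those first words. Thus
$$\mathbb E\langle(f_j-f)\chi_q\rangle^2\le4/j_0 .$$
Since $j_0$ is exponentially large, the claim follows.

Now sum (8), starting from $\Delta_{j_0}=\mathbb E\langle f\ln f\rangle$. We obtain
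$$\mathbb E\Big[\langle f\ln f\rangle+\frac{t_0}2\mathcal E(f)\Big]\le\delta t_0+\Gamma(\alpha t_0)+\gamma+o(1). \tag{11}$$

*Step 2: smoothing.* We make the functional local, in the manner of Lebowitz and Penrose [14]. Take a noise vector with independent bits of mean $(1-\sqrt\alpha)/2$. Let $R_0$ and $R_1$ be the Markov operators that add this noise, conditioned to have even and odd weight respectively. Their eigenvalues are
$$\frac{\alpha^{a/2}\pm\alpha^{(n-a)/2}}{1\pm\alpha^{n/2}} .$$
Write $R_0f=g(1+\mu)$ and $R_1f=g(1-\mu)$, with $g\ge0$ and $|\mu|\le1$. Then $\langle g\rangle=1$, and Lemma 1(3) gives
$$\mathbb E\mathcal E(f)=\mathbb E\langle g^2(1-\alpha\mu^2)\rangle+o(1). \tag{12}$$
Put $\mathcal J=\langle f\ln f\rangle-\langle R_0f\ln R_0f\rangle\ge0$. Jensen's inequality for $R_1$ gives
$$\langle f\ln f\rangle\ge\langle g\ln g+g\phi(\mu)\rangle+\mathcal J/2 .$$

*Step 3: the local problem.* Let
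$$\Psi(g,\mu)=g\ln g+g\phi(\mu)+\tfrac{t_0}2g^2(1-\alpha\mu^2),\qquad\psi(g)=\min_\mu\Psi(g,\mu).$$
For $g>0$ the minimizers are $\mu=\pm m_*(\alpha t_0g)$. We have $\psi(1)=\delta t_0+\Gamma(\alpha t_0)$ and
$$\psi'(g)=1+\ln g+t_0g+\tfrac12\ln(1-\mu^2).$$

This derivative increases strictly while $\mu=0$. When $\mu=\tanh h>0$, we have $\alpha t_0g=h\coth h$, which increases with $h$. Up to a constant, $\psi'$ then equals $\ln(h/\sinh h)+\alpha^{-1}h\coth h$. Its derivative in $h$ is at least $1/h-h/\sinh^2h>0$.

So $\psi$ is strictly convex, and
$$\Theta(g,\mu)=\Psi(g,\mu)-\psi(1)-\psi'(1)(g-1)$$
is nonnegative and vanishes only at $(1,\pm m_*(\alpha t_0))$. Inequality (11) becomes
$$\mathbb E\langle\Theta(g,\mu)\rangle+\tfrac12\mathbb E\mathcal J\le\gamma+o(1). \tag{13}$$
In particular $\gamma\ge0$.

*Step 4: the profile has no domains.* Let $P$ average a function over each parity class. Apply $y\ln(y/z)-y+z\ge(\sqrt y-\sqrt z)^2$ inside each average defining $R_0f$, and then use the eigenvalues of $R_0$. This gives
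$$\mathcal J\ge\langle f\rangle-\langle(R_0\sqrt f)^2\rangle\ge(1-\alpha-o(1))\,\langle(\sqrt f-P\sqrt f)^2\rangle .$$
By Cauchy–Schwarz, $f$ is within $O(\sqrt{\mathcal J})$ in $L^1$ of $(P\sqrt f)^2$, and hence of $Pf$.

Since $j_0=o(N)$, we have $Pf=1+(m+o(1))\chi$, where $\chi$ is the parity character. By (13), the pair $(R_0f,R_1f)$ is therefore within $O(\sqrt\gamma)+o(1)$ in mean of $(1+m\chi,1-m\chi)$. The implied constant depends only on $\delta$.

If $\gamma=0$, then (13) and the continuity of $\Theta$ give $\Theta(1,m)=0$, so $|m|=m_*(\alpha t_0)$.

For general $\gamma$, the integrand in (12) is a nonnegative continuous function of the pair. Hence $\mathbb E\mathcal E(f)\ge1-\alpha m^2-\varpi(\gamma)-o(1)$. On the other hand, (11) gives $\mathbb E\mathcal E(f)\le2\delta+2/t_0+o(1)$. Together these prove (10). ∎

*Proof of Theorem 1 for even $d$.* We have the lower bound already, and there are only $N+1$ types. It suffices to prove the following along subsequences on which all parameters converge: if $-G/N\le\Gamma(\beta)+o(1)$, then equality holds and $|m|-m_*(\beta)\to0$. For bounded $t$ this is Lemma 4.

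Let $t\to\infty$ and $-G/N\to\ell\le\ln2$. By Lemma 3 we may assume regularity. Fix $t_0$, put $k=\lfloor t_0/p\rfloor$, and let $\mathbf k$ be the type of $X_{\le k}$. Since $H(X_{\le k})\le\ln(k+1)+\mathbb E\ln W(\mathbf k)$, (9) gives
$$-\frac{\mathbb EG(\mathbf k)}k\le\frac1k\sum_{j<k}e_j+o(1)\le\ell+o(1).$$

With probability tending to one, the magnetization of $\mathbf k$ is $m+o(1)$. Also $G(\mathbf k)\le o(k)$ always. So some types of density tending to $t_0$ and magnetization $m+o(1)$ have $-G/k\le\ell+o(1)$.

Lemma 4 gives $\Gamma(\alpha t_0)\le\ell$, and it gives (10) with $\gamma\le\ln2-\Gamma(\alpha t_0)$. Letting $t_0\to\infty$ yields $\ell=\ln2$ and $|m|\to1$. ∎

### D. The glass transition

Let $d$ be odd and $t\to\infty$. By Lemmas 2 and 3, after decreasing $N$ by $o(N)$ there is a regular type with $G\ge-o(N)$. Let $X$ be a uniform ordered code of that type, so that
$$H(X)\ge N(\ln M-t/2)-o(N). \tag{14}$$

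**Lemma 5.** For any index set $J\subseteq\{1,\dots,N\}$ chosen as a function of $X$,
$$H(X_J\mid J)\ge\mathbb E|J|\,(\ln M-t/2)-o(Nt).$$

*Proof.* Fix $0<\theta<1/2$, and put $c=1-\theta^2$ and $c'=1-\theta$.

*Step 1: revealing at two speeds.* Give the indices independent uniform marks $\xi_i\in[0,1]$, independent of $X$. For $s,u\in[0,1]$ let
$$R=\{i\in J:\xi_i\le s\}\cup\{i\notin J:\xi_i\le u\},\qquad F(s,u)=H(X_R\mid R,J).$$
The function $F$ is a polynomial. It satisfies
$$F(0,0)=0,\qquad F(1,0)=H(X_J\mid J),\qquad F(1,1)\ge H(X)-N\ln2,$$
and also $F_s(0,0)\le\mathbb E|J|\ln M$ and $F_u(0,0)\le\mathbb E|J^c|\ln M$.

Let $\mathcal F_{s,u}$ be generated by $J$, $R$ and the pairs $(X_i,\xi_i)$ for $i\in R$. These $\sigma$-fields increase with both parameters. Let $\nu^i$ be the law of $X_i$ given $\mathcal F_{s,u}$. For $s,u\le c$ put
$$a_{s,u}=\frac1{1-s}\sum_{i\in J\setminus R}\nu^i,\qquad b_{s,u}=\frac1{1-u}\sum_{i\in J^c\setminus R}\nu^i .$$
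An unrevealed mark is uniform on its remaining interval and independent of the positions. Hence $a_{s,u}=\mathbb E(a_{c,c}\mid\mathcal F_{s,u})$, and likewise for $b$.

Given $J$, the entropy is multilinear in the probabilities of revealing the individual indices. Its mixed derivative in $i\ne j$ is minus the mutual information of $X_i$ and $X_j$ given the other revealed words. So all second derivatives of $F$ are nonpositive on $[0,1]^2$. For $s,u\le c$, (4) gives
$$-F_{ss}\ge\mathbb E[a,a]-N\theta^{-4},\qquad -F_{su}\ge\mathbb E[a,b],\qquad -F_{uu}\ge\mathbb E[b,b]-N\theta^{-4}. \tag{15}$$
The terms $N\theta^{-4}=o(Nt)$ account for $i=j$.

*Step 2: truncation.* Let $T$ be the set where $a_{c,c}+b_{c,c}>Ne^w\Lambda$. This function has total mass at most $N\theta^{-2}$, so $|T|\Lambda\le e^{-w}\theta^{-2}$.

Fix the marks. At $(c,c)$ this fixes $R$, and $T$ is then a function of $(J,X_R)$. Take a union bound over $J$ and over sets of $k$ unrevealed indices, and apply (6). The probability that at least $k$ unrevealed words lie in $T$ is at most
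$$4^N(k+1)(e^{-w}\theta^{-2})^k .$$
This tends to zero for $k=\lceil N/\sqrt w\rceil$. So the expected mass of $a_{c,c}+b_{c,c}$ on $T$ is $o(N)$.

Define
$$\tilde a_{s,u}=\mathbb E(a_{c,c}\mathbf 1_{T^c}\mid\mathcal F_{s,u}),\qquad \tilde b_{s,u}=\mathbb E(b_{c,c}\mathbf 1_{T^c}\mid\mathcal F_{s,u}),\qquad g=\tilde a+\tilde b .$$
Since $K$ has nonnegative entries, (15) holds with $\tilde a,\tilde b$ in place of $a,b$. The expected masses of $\tilde b$ and $g$ are $\mathbb E|J^c|-o(N)$ and $N-o(N)$.

By Lemma 1(1), the form
$$Q(f,f')=\mathbb E\Big([f,f']+\lambda\sum_xf(x)f'(x)\Big)$$
is positive semidefinite on random functions. In particular, conditional expectation cannot increase $Q(f,f)$.

Let $\bar g$ be the constant function $N/M$, so that $[\bar g,f]=t\sum_xf(x)$. The functions $\tilde a,\tilde b,g,\bar g$ are bounded by $Ne^w\Lambda$ and have mass at most $N\theta^{-2}$. By (5), $Q$ and $\mathbb E[\cdot,\cdot]$ differ on them by $o(N)$.

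*Step 3: the total density is flat.* Put $\Phi(s,u)=Q(g_{s,u}-\bar g,\,g_{s,u}-\bar g)$. This is nonnegative and nondecreasing in each variable, and
$$\mathbb E[g,g]=Nt+\Phi+o(Nt).$$
Taylor's formula along the diagonal gives
$$F(1,1)\le N\ln M-\int_0^c(1-s)\big(Nt+\Phi(s,s)\big)\,ds+o(Nt).$$
Comparing with (14), we get
$$\int_0^c(1-s)\Phi(s,s)\,ds\le(\theta^4/2+o(1))Nt .$$

Restrict this integral to $[c',c]$, where $\int(1-s)\,ds=(\theta^2-\theta^4)/2$. By monotonicity, $\Phi(s,u)\le2\theta^2Nt$ for all $s,u\le c'$ and large $n$.

In that range we also have $Q(\tilde b,\tilde b)\le Q(g,g)\le2Nt$. Cauchy–Schwarz gives $|Q(g-\bar g,\tilde b)|\le2\theta Nt$, and therefore
$$\mathbb E[g,\tilde b]\ge t\,\mathbb E|J^c|-3\theta Nt. \tag{16}$$

*Step 4: revealing $J$ first.* Since $F_{su}\le0$,
$$F(1,1)-F(1,0)\le\int_0^1F_u(c',u)\,du=F_u(0,0)+\int_0^{c'}F_{su}(s,0)\,ds+\int_0^1(1-u)F_{uu}(c',u)\,du .$$
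Discard the nonpositive part $u>c'$ of the last integral and apply (15).

For $s,u\le c'$, the value of $Q(\tilde b,\tilde b)$ at $(c',u)$ is at least its value at $(s,0)$. Also $\int_0^{c'}(1-u)\,du\ge c'/2$. Hence
$$F(1,1)-F(1,0)\le\mathbb E|J^c|\ln M-\int_0^{c'}\mathbb E\Big([\tilde a,\tilde b]+\tfrac12[\tilde b,\tilde b]\Big)_{s,0}ds+o(Nt).$$
The integrand is at least $\frac12\mathbb E[g,\tilde b]$. By (16), the right side is at most $\mathbb E|J^c|(\ln M-t/2)+3\theta Nt$.

Subtract this from $F(1,1)\ge N(\ln M-t/2)-o(Nt)$, and let $\theta\to0$. ∎

*Proof of Theorem 2.*

*Upper bounds.* For $1\le t\le1+2\ln D/\kappa$, Theorem 1 gives
$$\frac1N\ln\mathbb EZ_N(\Omega)\le\ln D-\frac{\kappa t}2+1-\ln t+o(1). \tag{17}$$
At the first $N$ with $\kappa t\ge2\ln D$, the right side tends to $-\infty$. Markov's inequality gives the upper bounds in (a) and (b).

For (c), sizes with $t<1$ contribute at most $\exp O(\ln D/p)$ in expectation. Summing (17) over the remaining sizes allowed by (a) gives the upper bound $\max_{0\le x\le2}(\zeta x-x^2/2)$, which is the stated limit.

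*Lower bound in (a).* For even $d$, restrict to even-weight words and delete the last bit. This gives the odd-distance problem with $\kappa p$ and $\kappa D/2$ in place of $p$ and $D$. So let $d$ be odd.

Fix a small $\eta>0$, and take $X$ as above with
$$(\tfrac12+2\eta)\,t=(1-o(1))\ln D\le\ln D .$$
Let $C=\{X_1,\dots,X_N\}$ and $q=e^{(1/2+\eta)t}/V$. Then $q/\pi\le e^{-\eta t}$.

Call a set $A$ *heavy* if $\mathbb P(A\subseteq C)\ge q^{|A|}$. There are at most $\binom Nkq^{-k}$ heavy sets of size $k$. Let $J$ index a largest heavy subset of $C$. Then
$$H(X_J\mid J)\le\mathbb E|J|\ln(N/q)=\mathbb E|J|\big(\ln M+\ln t-(\tfrac12+\eta)t\big).$$
Lemma 5 forces $\mathbb E|J|=o(N)$. So, with probability tending to one, $C$ has no heavy subset of size at least $\eta N$.

We finish with a form of the spread lemma [15], following the planting argument of Mossel, Niles-Weed, Sun and Zadik [16]. Take $C$ independent of $\Omega$, and for a set $U$ define
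$$Y(U)=\pi^{-N}\sum_{C'\subseteq U}\mathbb P(C=C').$$
Then $\mathbb P(\Omega\cup C=U)=Y(U)\,\mathbb P(\Omega=U)$. Consequently $Y(\Omega\cup C)>1/N$ with probability at least $1-1/N$.

Condition on a value of $C$ with no heavy subset of size at least $\eta N$. The terms of $Y(\Omega\cup C)$ with $|C'\cap C|\ge\eta N$ have total expectation at most
$$\sum_{A\subseteq C,\ |A|\ge\eta N}(q/\pi)^{|A|}\le2^Ne^{-\eta^2tN}=o(1/N).$$
So, with probability tending to one, some code $C'\subseteq\Omega\cup C$ of size $N$ has $|C'\cap C|<\eta N$. Then $C'\setminus C$ is a code in $\Omega$ of size greater than $(1-\eta)N$. Since $\eta$ is arbitrary, (a) follows.

*Lower bounds in (b) and (c).* Choose $x'\in(x,2)$, and thin $\Omega$ to a set $\Omega'$ with parameter $D'=D^{x'/2}$. By (a), $Z_N(\Omega')\ge1$ with probability tending to one. Since
$$\mathbb E\big(Z_N(\Omega')\mid\Omega\big)=(D'/D)^NZ_N(\Omega),$$
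we get $Z_N(\Omega)\ge\frac12(D/D')^N$ with probability tending to one. Letting $x'\downarrow x$ proves (b). Keeping a single term of $\mathcal Z_\Omega$ and optimizing over $x$ proves (c). ∎

### E. A crystal at weak dilution

The upper restriction on $D$ in Theorem 2 cannot be dropped. Beyond the parity classes, there are subspaces on which all distances are divisible by four.

**Theorem 3.** Let $24\mid n$, $d=n/6$ and $e^{0.41n}\le D\le V$. With probability tending to one, $\Omega$ contains a code with
$$\kappa t\ge(13-o(1))\big(\ln D-\tfrac n2\ln2\big).$$

This exceeds $2\ln D$ by a positive multiple of $n$. In the undiluted case $D=V$, it is about $1.5$ times the zero of the formula in (3).

*Proof.* Let $U$ be a uniformly random self-dual code with all weights divisible by four, so $|U|=2^{n/2}$. We use the mass formula of [17]. If $k$ words are linearly independent modulo the all-ones word, the probability that they all lie in $U$ is either zero or $\prod_{j=1}^k(2^{n/2-1-j}+1)^{-1}$.

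Consecutive binomial coefficients near $d$ have ratio tending to $1/5$. So the expected number of nonzero words in $U\cap B(0)$ is at most
$$4\cdot2^{-n/2}\sum_{j\ge1}\binom n{d-4j}=\big(\tfrac1{13}+o(1)\big)\kappa V2^{-n/2}.$$
With probability at least $1/(n+1)$, the actual number is at most $1+1/n$ times this bound.

Since $v(0.1)<\frac12\ln2$, the code $U$ has minimum distance at least $n/10$, except with exponentially small probability.

For $|x|\ge n/10$ put $S_x=B(0)\cap B(x)$. Lemma 1(4) gives $|S_x|\le e^{-cn}V$. Fix $k$, and count the $k$-tuples in $U\cap S_x$ that are independent modulo the all-ones word. There are at least $(|U\cap S_x|-2^k)_+^k$ of them, and their expected number is $O_k\big((|S_x|2^{-n/2})^k\big)$. So, except with probability $O_k(2^{-n})$, every such $x$ satisfies
$$|U\cap S_x|\le2^k+4^{n/k}e^{-cn}V2^{-n/2}.$$

Take $k$ large, and fix a $U$ with all three properties. By Chernoff's bound, with probability tending to one the conflict graph on $U\cap\Omega$ has $(1+o(1))\pi2^{n/2}$ vertices and degrees at most
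$$\Delta=\big(\tfrac1{13}+o(1)\big)\kappa D2^{-n/2}.$$
Its codegrees are exponentially smaller than $\Delta$. Now apply (2). ∎

## IV. Conclusions

Under the dilution assumed in Theorem 2, the entropy argument of [1] gives the maximum density with the right constant, which is twice the value supplied by (2). In the undiluted cube the parity transition is of Curie–Weiss type and occurs at $t=1/(1-2\delta)$. At weak dilution, at least for the parameters of Theorem 3, an ordered subspace holds codes beyond the zero of the liquid entropy.

Our glass transition is thermodynamic: we have not proved clustering of the codes or arrest of a dynamics. We do not know whether the ranges involving $\varphi_S$ are optimal, and the results do not determine the largest code in the full cube. A natural next problem is to locate the dilution at which crystals first overtake the glass. For the parameters of Theorem 3, the corresponding value of $n^{-1}\ln D$ lies between $0.034$ and $0.41$.

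## Appendix: the greedy count

We prove Lemma 2. Tracking codegrees from above alongside degrees follows [3].

Choose $\xi>0$ so that a ball of radius $\xi n$ has volume $V_\xi\le e^{nv(\delta)/4}$. Call two points *far* if their distance is at least $\xi n$. Take $\omega=e^{-cn}$ as in Lemma 1(4), decreasing $c$ so that
$$\omega\ge p,\qquad \omega^2Ve^{-nv(\delta)/2}\ge V_\xi .$$
Put $\eta=\omega^{1/4}$ and $y_j^a=\prod_{i\le j}\big(1-(1+\eta)p_{ac_i}\big)$. Since $\varphi_S<v(\delta)/2$, we have $y_j^a\ge e^{-nv(\delta)/2}$ for large $n$. All $p_{ab}$ are of order $p$, and $Np=O(n)$.

We construct decreasing sets $U_j$ of available points, starting from the whole cube. We follow three kinds of test sets $S\subseteq Q_a$, each with a nominal size $\bar s\ge|S|$:

- the class $Q_a$, with $\bar s=|S|$;
- the sets $B(x)\cap Q_a$, with $\bar s=|S|$;
- the sets $B(x)\cap B(x')\cap Q_a$ for far $x,x'$, with $\bar s=\omega V$.

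Put $Y_j(S)=|U_j\cap S|/y_j^a$. Stop if some $Y_j(S)$ exceeds $(1+\eta/3)\bar s$, or if some $Y_j(Q_a)$ falls below $(1-\eta/3)|Q_a|$.

At step $j$, choose $x_j$ uniformly from $U_{j-1}\cap Q_{c_j}$ and delete $B(x_j)$. Before stopping, this deletes a given available point of $Q_a$ with probability at most
$$\frac{1+\eta/3}{1-\eta/3}\,p_{ac_j}\le(1+\eta)p_{ac_j}.$$
Delete further points by independent coin tosses, so that the total probability is exactly $(1+\eta)p_{ac_j}$. Each stopped $Y_j(S)$ is then a martingale, with increments bounded above by $O(p\bar s)$.

Two far points are deleted in the same step with probability $O(\omega p+p^2)=O(\omega p)$. Any other pair is deleted with probability $O(p)$. Write $y=y^a_{j-1}$. We have $|U_{j-1}\cap S|\le2y\bar s$ and $V_\xi\le\omega y\bar s$. So the number of points deleted from $S$ has conditional second moment $O(p\omega y^2\bar s^2)$. The conditional variances of the increments of $Y_j(S)$ therefore sum to $O(n\omega\bar s^2)$.

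Freedman's inequality [18] says that a martingale with increments at most $b$, and total conditional variance at most $\sigma^2$, ever rises by $h$ with probability at most $\exp\big(-h^2/(2\sigma^2+2bh)\big)$. Each of the $O(4^n)$ upper conditions thus fails with probability at most $\exp(-c_1\eta^2/(n\omega))$, for some $c_1>0$. By Doob's inequality, the lower conditions fail with probability $O(n\omega/\eta^2)=o(1)$. Hence the process completes all $N$ steps with probability at least $1/2$.

A given sequence is produced without stopping with probability at most
$$\prod_j\big((1-\eta/3)\,y_{j-1}^{c_j}\,|Q_{c_j}|\big)^{-1}.$$
The number of ordered codes is at least half the reciprocal of this product. Since $\ln y_{j-1}^{c_j}=-\sum_{i<j}p_{c_ic_j}-O(\eta n)$, the lemma follows. ∎
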